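# Inverse Distillation Identifies Mixtures of Products from About $\sqrt L$ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse distillation trains a fast generator for a diffusion language model by requiring that the pretrained teacher remain the best denoiser of the generator's samples. Its uniqueness guarantee assumes that the teacher and an auxiliary fake model are exact on contexts of every size up to the sequence length $L$. We determine, up to logarithmic factors, how much context is needed when the data and the student are both mixtures of at most $M$ product distributions. Suppose that both denoisers are exact on short contexts, and that the masked loss restricted to $k$ tokens at a time is exactly zero. If $k\ge\sqrt L\,\log^C(ML/\delta)$, the student is within total variation $\delta$ of the data on the whole sequence. This holds for every vocabulary, with no separation or rank condition. When token probabilities are bounded below by a constant, $O(\sqrt{L\log(M/\delta)})$ tokens suffice. For $L\le M\le2^L$, $\Omega(\sqrt{L\log M/\log L})$ tokens are necessary. Equivalently, marginals of order about $\sqrt L$ determine a mixture of polynomially many products, among such mixtures, up to small total variation.

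## 1 Introduction

Masked diffusion language models generate text by repeatedly filling in hidden tokens (Sahoo et al., 2024). Distillation replaces this long procedure by a generator that needs few steps (Hayakawa et al., 2025; Hoogeboom et al., 2026). Inverse-distilled Diffusion Language Models (IDLM; D. Li et al., 2026) search for a student distribution on which no refitted denoiser, called the fake model, improves on the teacher. The student is a mixture of product distributions indexed by a latent variable.

The central theoretical question is whether this inverse problem has only one answer. D. Li et al. prove that zero loss forces the student to equal the data, and Gromadskii et al. (2026) extend this to the masked sequence loss. Both arguments use the true conditional law of a token given any number of other tokens. This is a strong requirement, especially for the fake model, which must follow a changing student. If the denoisers are exact only on short contexts, the loss certifies only low-order marginals.

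Low-order marginals can hide a great deal. Uniform bits and uniform bits of even parity agree on every proper subset of positions. For mixtures of $M$ products, known identifiability results use marginals of order about $2M$ (Rabani et al., 2014; Chen & Moitra, 2019), and give nothing once $M\ge L$.

We show that a small total variation error changes the answer. The order required grows like $\sqrt L$ and depends only polylogarithmically on $M$.

**Contributions.** For data and students that are mixtures of at most $M$ products, and for exactly zero loss:

1. We prove that $\sqrt L\,\log^C(ML/\delta)$ tokens give uniqueness up to total variation $\delta$. With token probabilities bounded below by a constant, $O(\sqrt{L\log(M/\delta)})$ suffice (§3.1).
2. We prove a lower bound for $L\le M\le2^L$. At constant $\delta$, it matches the second bound up to a factor $O(\sqrt{\log L})$ (§3.2).
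3. We bound the per-token error for smaller $k$. We also show that sampling directly from the same short-context teacher can require $k=\Omega(L)$, when contexts are chosen independently of token values (§3.3).

## 2 Preliminaries

**Notations.** The vocabulary $\mathcal V$ has $N\ge2$ tokens, and $L,M\ge2$. For $x\in\mathcal V^L$ and $A\subseteq[L]$, we write $x^A$ for the restriction of $x$, and $p^A$ for the corresponding marginal of a measure $p$. The norm $\|\cdot\|$ is the $\ell_1$ norm, so $\mathrm{TV}(p,q)=\frac12\|p-q\|$. The Wasserstein distance $\mathrm W(p,q)$ is the least expected fraction of differing positions over all couplings of $p$ and $q$. The letter $C$ denotes positive absolute constants that may change between occurrences.

### 2.1 Masked Diffusion with Short Contexts

A denoiser $f^i(\cdot\mid x^S)$ predicts token $i$ from the visible tokens $x^S$. For $1\le k\le L$, define

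$$
\mathcal L_k(f,p)=-\sum_{s=0}^{k-1}\mathbb E\,\log f^i(x^i\mid x^S).
$$

Here $x\sim p$, the set $S$ is uniform of size $s$, and $i$ is uniform outside $S$. For $k=L$ this is the masked diffusion loss in its any-order form (Ou et al., 2025). For smaller $k$, each term involves at most $k$ tokens, including the target.

The teacher $f^*$ minimizes $\mathcal L_k(\cdot,p^*)$ over all denoisers, where $p^*$ is the data distribution. Nothing is assumed about its behavior on longer contexts.

### 2.2 Inverse Distillation

**Sequence-level mixtures.** Let $\mathcal M_M$ be the set of distributions

$$
p(x)=\sum_{z=1}^M w_z\prod_{i=1}^L g_z^i(x^i),
$$

where $w$ and all $g_z^i$ are probability vectors. These are the laws of one-step IDLM students whose latent variable takes at most $M$ values.

**The $k$-token loss.** For a student $p_\theta$, set

$$
\mathcal L^{(k)}_{\mathrm{IDLM}}(\theta)=\mathcal L_k(f^*,p_\theta)-\min_f\mathcal L_k(f,p_\theta).
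$$

Both optimal denoisers are conditional laws. The chain rule along a random ordering of the positions therefore gives

$$
\mathcal L^{(k)}_{\mathrm{IDLM}}(\theta)=\mathbb E_{|A|=k}\,\mathcal D_{\mathrm{KL}}\big(p_\theta^A\,\big\|\,(p^*)^A\big),\tag{1}
$$

with $A$ uniform. Thus the loss vanishes exactly when all marginals of order at most $k$ agree. If $p^*\in\mathcal M_M$, the minimum over $\mathcal M_M$ is zero.

## 3 Uniqueness from Short Contexts

We first state the uniqueness theorem (§3.1), then the lower bound (§3.2), and then the consequences for generation (§3.3).

### 3.1 Theoretical validity of the short-context objective

**Theorem 3.1 (Approximately unique solution).** *There is an absolute constant $C$ such that the following holds whenever $p^*,p_\theta\in\mathcal M_M$ and $\mathcal L^{(k)}_{\mathrm{IDLM}}(\theta)=0$.*

*(a) For every $\delta\in(0,\frac12]$,*

$$
k\ge\sqrt L\,\log^C(ML/\delta)\quad\Longrightarrow\quad\mathrm{TV}(p_\theta,p^*)\le\delta.
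$$

*(b) If every component of both mixtures gives every token probability at least $b>0$ at every position, then*

$$
\mathrm{TV}(p_\theta,p^*)\le8M^2\exp\!\big(-b^Ck^2/L\big).
$$

The proof is in Appendix A. Part (a) does not depend on $N$. It allows zero probabilities, arbitrarily small weights and arbitrarily close components. For fixed $b$ and $\delta$, part (b) allows $k=o(L)$ whenever $M=e^{o(L)}$. The conclusion concerns the sequence distribution, since the components themselves need not be identifiable.

**Probabilistic intuition.** Fix a component $c$. Keep each token with probability $u$, and otherwise redraw it from $c$. Applying this corruption to $p^*-p_\theta$ gives a polynomial in $u$, which by (1) has a zero of order greater than $k$ at the origin.

Under the assumption of (b), this zero makes the polynomial as small as $e^{-\Omega(k)}$ within a radius $r\asymp\sqrt{k/L}$. On typical samples of $c$, the polynomial is also controlled in a complex sector of half-angle nearly $\pi/4$. Carrying the bound through that sector multiplies the exponent by $r^2$, which yields $k^2/L$.

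Rare tokens break the first step. For (a), we replace it by a low-degree polynomial that locates the hidden component approximately.

### 3.2 Necessity of $\sqrt L$ tokens

**Theorem 3.2 (Spurious solutions).** *There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $L\ge L_0$, $L\le M\le2^L$ and*

$$
k\le c_0\sqrt{L\log M/\log L}.
$$

*Then there are binary $p^*,p_\theta\in\mathcal M_M$, with all component token probabilities in $[\frac14,\frac34]$, such that $\mathcal L^{(k)}_{\mathrm{IDLM}}(\theta)=0$ and $\mathrm{TV}(p_\theta,p^*)\ge0.9$.*

The construction is in Appendix B.1.

### 3.3 Consequences for generation

**Below the threshold.** Theorem 3.1 can be applied to any subset of positions. Agreement on $k$ tokens therefore gives near agreement on almost $k^2$ tokens, however long the sequence is.

**Corollary 3.3 (Per-token error).** *If $p^*,p_\theta\in\mathcal M_M$, $k\ge2$ and $\mathcal L^{(k)}_{\mathrm{IDLM}}(\theta)=0$, then*

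$$
\mathrm W(p_\theta,p^*)\le\log^C(Mk)/k.
$$

**Comparison with the teacher's sampler.** A *direct sampler* generates positions in any number of rounds. Within a round, each position is drawn independently from the teacher's prediction given fewer than $k$ tokens from earlier rounds. The rounds and context sets may be random, but are chosen independently of token values. Sliding windows and random sparse contexts are examples.

**Proposition 3.4 (Direct sampling needs linear context).** *There is an absolute constant $c_0>0$ such that, if $1\le k\le c_0L$, some binary $p^*\in\mathcal M_2$ is at total variation at least $0.9$ from the output of every direct sampler. Its component token probabilities lie in $[\frac14,\frac34]$.*

For this distribution, large $L$ and $k=\lceil C\sqrt L\rceil$, direct sampling fails. By Theorem 3.1(b), every zero-loss student in the same two-component class is within total variation $0.01$ of the data. Appendices B.2 and C prove the proposition and the corollary.

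## 4 Related Works

**Inverse distillation.** The inverse objective comes from Gushchin et al. (2025). D. Li et al. (2026) and Gromadskii et al. (2026) give its discrete guarantees, using an unrestricted fake model on full sequences. Fitting a simulator so that an auxiliary model has the same optimum on simulated and real data is known in econometrics as indirect inference (Gouriéroux et al., 1993).

**Mixtures of products.** Learning these mixtures has a long history; see Feldman et al. (2008). Chen & Moitra (2019) show that moments of order $O(M)$ determine binary mixtures, and that order $O(\log M)$ suffices for the special case of subcubes. For components with identically distributed tokens, exact identification requires order $2M-1$ (Rabani et al., 2014). We know of no earlier total variation guarantee from marginals of order $o(L)$ for general mixtures with $M\ge L$.

**Moment comparison.** The square-root phenomenon is known in one dimension. Bogdanov et al. (2019) show that permutation-invariant binary distributions with equal $k$-wise marginals are close on nearly $k^2$ positions, up to a constant fraction of the sequence. J. Li et al. (2015) and Tian et al. (2017) obtain Wasserstein error $O(1/k)$ for mixtures of coins. Their multivariate bounds depend on the dimension spanned by the components. Here that dimension can be of order $M$, and no symmetry is assumed.

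**Techniques.** Complex analysis in the noise parameter is a standard tool in population recovery, where the components are point masses (Moitra & Saks, 2013; Polyanskiy et al., 2017). Lemma A.1 adapts it to arbitrary products. Lemma A.3 combines four known ideas:

- halving of candidate sets (Littlestone, 1988; Wigderson & Yehudayoff, 2016);
- sampling at geometric rates to represent OR by a polynomial (Aspnes et al., 1994);
- dyadic quantization of likelihood ratios (Pensia et al., 2024);
- amplified Jackson polynomials (Diakonikolas et al., 2010).

## 5 Discussion and Conclusion

For mixtures of polynomially many products, the IDLM uniqueness theorem survives, up to small total variation, when the denoisers see only about $\sqrt L$ tokens. The exponent $1/2$ cannot be improved. At this context size, the inverse problem determines a distribution that direct sampling from the teacher can miss.

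### 5.1 Limitations and Future Work

The results concern exact minimizers of a population masked loss and give no efficient training algorithm. The related moment problem can be exponentially ill-conditioned even for coins (Rabani et al., 2014), so a merely small loss should not be read as a certificate. The $k$ tokens range over all subsets of positions, not only contiguous windows.

Some bound on the student's latent variable is necessary, as the parity example shows. Multistep students with unrestricted latent inputs are not covered. We have not optimized the logarithmic power in Theorem 3.1(a), and a factor $\sqrt{\log L}$ remains between Theorems 3.1(b) and 3.2.

## Appendix A. Proof of Theorem 3.1

**Notation.** Write

$$
\sigma=\tfrac12(p^*-p_\theta)=\sum_{z=1}^na_zg_z,\qquad n\le2M,\qquad\sum_z|a_z|=1,
$$

where the $g_z$ are products. Then $\|\sigma\|=\mathrm{TV}(p^*,p_\theta)$, and $\sigma^A=0$ for $|A|\le k$ by (1).

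A function of $x$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ tokens. The measure $\sigma$ annihilates every function of degree at most $k$. For products $g,g'$ and a set $J$ of positions, put

$$
H_J(g,g')=\sum_{i\in J}\sum_{v\in\mathcal V}\Big(\sqrt{g^i(v)}-\sqrt{g'^i(v)}\Big)^2.
$$

We first show that closeness at high noise implies closeness without noise. We then establish closeness at high noise, separately for (b) and (a).

### A.1 Extrapolation in the noise level

For a product $c$, a signed measure $\nu$ and $u\in\mathbb C$, define

$$
T_u\nu=\sum_{S\subseteq[L]}u^{|S|}(1-u)^{L-|S|}\,\nu^S\otimes c^{[L]\setminus S}.\tag{2}
$$

On a product $g$, this gives $T_ug=\bigotimes_i\big(c^i+u(g^i-c^i)\big)$. For $u,u'\in[0,1]$, the operator $T_u$ is an $\ell_1$ contraction and $T_uT_{u'}=T_{uu'}$. The coefficient of $u^j$ in (2) is

$$
\nu_j=\sum_{|B|=j}\sum_{S\subseteq B}(-1)^{j-|S|}\nu^S\otimes c^{[L]\setminus S},\qquad\text{so}\qquad\|\nu_j\|\le(2L)^j\max_{|S|\le j}\|\nu^S\|.\tag{3}
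$$

Set $\Phi_c(u)=\sum_x\sqrt{c(x)\,|T_u\sigma(x)|}$. By Cauchy–Schwarz, $\Phi_c(u)\le\|T_u\sigma\|^{1/2}$.

**Lemma A.1 (Extrapolation).** *There is an absolute constant $C_0>0$ with the following property. Let $\alpha=2^{-j}$ for an integer $j\ge0$. If $\Phi_c(u)\le\tau$ for all $c\in\{g_1,\dots,g_n\}$ and $u\in[\alpha/2,\alpha]$, then*

$$
\|\sigma\|\le2M\,\tau^{\alpha^{C_0}}.
$$

*Proof.* We may assume $0<\tau<1$. Consider the triangle

$$
\Omega=\{u:\ 0<\operatorname{Re}u<1.1,\ |\operatorname{Im}u|<\operatorname{Re}u/7\}.
$$

For $u\in\Omega$ and $s\ge-1$, put $y=s\operatorname{Re}u\ge-1.1$. Then

$$
(1+y/2)^4-|1+us|^2\ \ge\ y^2\Big(\frac12-\frac1{49}+\frac y2+\frac{y^2}{16}\Big)\ \ge\ 0.
$$

The last bracket is increasing on this range and positive at $y=-1.1$. Hence $|1+us|^{1/2}\le1+\frac s2\operatorname{Re}u$.

Apply this with $s=g_z^i(v)/c^i(v)-1$ on the support of $c^i$. The mean of $s$ under $c^i$ is nonpositive, so

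$$
\sum_v\sqrt{c^i(v)\,\big|c^i(v)+u(g_z^i(v)-c^i(v))\big|}\le1.
$$

Multiply over positions and use subadditivity of the square root. This gives $\Phi_c\le K$ on $\Omega$, where $K=\sum_z\sqrt{|a_z|}\in[1,\sqrt{2M}]$.

Each summand of $\Phi_c$ is the square root of the modulus of a polynomial, and sums of log-subharmonic functions are log-subharmonic. Thus $\psi=\log(\Phi_c/K)$ is nonpositive and subharmonic on $\Omega$, or identically $-\infty$.

We use the two-constants theorem (Ransford, 1995, §4.3) in the following form. If a nonpositive subharmonic function on $\Omega$ is at most $-t$ on a closed segment $I\subset\Omega$, then it is at most $-t\omega$ on $\Omega\setminus I$. Here $\omega$ is the harmonic measure of $I$ in $\Omega\setminus I$.

For $I=[\frac14,\frac12]$, the function $\omega$ is positive and extends continuously by $1$ to $I$. Its minimum $\vartheta$ on $[\frac12,1]$ is an absolute constant in $(0,1)$. For $\beta\le\frac12$, the theorem applied on $2\beta\Omega\subseteq\Omega$ gives

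$$
\max_{[\beta,2\beta]}\psi\le\vartheta\max_{[\beta/2,\beta]}\psi.
$$

After $j$ applications, $\Phi_c(1)\le K\tau^{\vartheta^j}$. Finally, $|\sigma(x)|^{1/2}\le\sum_z\sqrt{|a_z|g_z(x)}$, so

$$
\|\sigma\|\le\sum_z\sqrt{|a_z|}\,\Phi_{g_z}(1)\le K^2\tau^{\vartheta^j}.
$$

Take $C_0=\log_2(1/\vartheta)$. ∎

### A.2 Proof of part (b)

Fix a component $c$ and draw $x\sim c$. Set

$$
X_{z,i}=b\Big(\frac{g_z^i(x^i)}{c^i(x^i)}-1\Big),\qquad U_z=\sum_iX_{z,i},\qquad V_z=\sum_iX_{z,i}^2.
$$

For fixed $z$, the $X_{z,i}$ are independent, centered and in $[-1,1]$. In particular $V_z\le L$. By (3), the polynomial

$$
h(w)=\frac{T_{bw}\sigma(x)}{c(x)}=\sum_za_z\prod_i(1+wX_{z,i})
$$

is divisible by $w^k$. Put

$$
r=\sqrt{\frac k{100L}},\qquad\gamma=\frac{k^2}{200L},\qquad\lambda=\frac{b\gamma}4.
$$

**Typical samples.** Every token has $c^i$-probability at least $b$, so $\sum_i\max X_{z,i}^2\le\mathbb EV_z/b$. Hoeffding's inequality gives $U_z^2\le2\lambda\,\mathbb EV_z/b$, except with probability $2e^{-\lambda}$.

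Since $e^{-y}\le1-y/2$ on $[0,1]$, we also have $\mathbb Ee^{-V_z}\le e^{-\mathbb EV_z/2}$. Hence $\mathbb EV_z\le2(V_z+\lambda)$, except with probability $e^{-\lambda}$. So outside an event of probability at most $6Me^{-\lambda}$,

$$
|U_z|\le\sqrt{\gamma V_z}+\gamma\qquad\text{for all }z.
$$

Fix such an $x$. For $|w|\le\frac12$, expanding the logarithm gives

$$
\log\Big|\prod_i(1+wX_{z,i})\Big|\le|w|\big(\sqrt{\gamma V_z}+\gamma\big)-\tfrac12V_z\operatorname{Re}(w^2)+V_z|w|^3.\tag{4}
$$

**A small disk.** On $|w|=2r$, the right side of (4) is at most $5r^2L+2\gamma\le0.06k$. The maximum principle for $h(w)/w^k$ gives

$$
|h(w)|\le2^{-k}e^{0.06k}\le e^{-k/2}\qquad(|w|\le r).\tag{5}
$$

**A curved sector.** Consider

$$
\Omega'=\Big\{w:\ |\arg w|<\tfrac\pi4,\ \ r<|w|<\tfrac14\cos(2\arg w)\Big\},\qquad\tilde h(w)=h(w)\,e^{\gamma(w^{-2}-8w^{-1})}.
$$

On the inner arc, (5) gives $|\tilde h|\le e^{-k/2+\gamma/r^2}=1$.

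On the outer boundary, $\operatorname{Re}(w^2)=4|w|^3$ and $|w|\le\frac14$. There the right side of (4) equals

$$
\gamma|w|+|w|\sqrt{\gamma V_z}-V_z|w|^3\le\gamma|w|+\frac\gamma{4|w|}\le\frac\gamma{|w|}.
$$

Also $\operatorname{Re}(w^{-2}-8w^{-1})\le(4-8/\sqrt2)/|w|\le-1/|w|$ on this boundary.

Thus $|\tilde h|\le1$ on $\partial\Omega'$, and hence throughout $\Omega'$. For real $w\in(0,\frac1{16}]$ we have $w^{-2}-8w^{-1}\ge1$. Together with (5), this shows that $|h|\le e^{-\gamma}$ on $[0,\frac1{16}]$.

**Conclusion.** For $u\in[0,b/16]$ we have $\mathbb E|h(u/b)|=\|T_u\sigma\|\le1$. Applying Cauchy–Schwarz on the exceptional event,

$$
\Phi_c(u)=\mathbb E|h(u/b)|^{1/2}\le e^{-\gamma/2}+\sqrt{6M}\,e^{-\lambda/2}\le4\sqrt M\,e^{-\lambda/2}.
$$

Lemma A.1, with a dyadic $\alpha\in[b/32,b/16]$, gives

$$
\|\sigma\|\le8M^{3/2}\exp\Big(-\frac{b\,(b/32)^{C_0}k^2}{1600L}\Big).
$$

Since $b\le\frac12$, the constants can be absorbed into a power of $b$. ∎

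### A.3 Two lemmas for arbitrary products

The first lemma treats components that are all close to one product.

**Lemma A.2 (Local expansion).** *Let $\nu=\sum_zb_zg_z$ be a signed mixture of products on a set $S$ of at most $L$ positions. Suppose that some product $c$ satisfies $H_S(g_z,c)\le\rho$ whenever $b_z\ne0$. If $\|\nu^A\|\le\zeta$ for all $|A|\le d$, then*

$$
\|\nu\|\le(2L)^{d+1}\zeta+2^{-d}e^{24\rho}\sum_z|b_z|.
$$

*Proof.* For $|u|=2$ and $s\ge-1$,

$$
|1+us|-1-s\operatorname{Re}u\le\min(2s^2,4|s|)\le24\big(\sqrt{1+s}-1\big)^2.
$$

Put $s=g_z^i(v)/c^i(v)-1$, multiply by $c^i(v)$, and sum over $v$. Tokens with $c^i(v)=0$ are covered by continuity. The linear terms cancel, and multiplying over positions gives $\|T_ug_z\|\le e^{24\rho}$.

Cauchy's formula now yields $\|\nu_j\|\le2^{-j}e^{24\rho}\sum_z|b_z|$. In $\nu=\sum_j\nu_j$, use this bound for $j>d$ and (3) for $j\le d$. ∎

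The second lemma splits a mixture into such local pieces using functions of low degree.

**Lemma A.3 (Localization).** *Let $g_1,\dots,g_n$ be products on a set $J$ of at most $L$ positions. Let $\Lambda\ge\max(2,\log(nL))$ and $\kappa\ge C\Lambda^4$. There are real functions $\pi_1,\dots,\pi_n$ of degree at most $C\Lambda^3\sqrt{L\kappa}$, and a row-stochastic matrix $P$, such that for every $z$,*

$$
\sum_y\big|\mathbb E_{g_z}\pi_y-P_{zy}\big|\le e^{-\kappa},\qquad P_{zy}>0\ \Longrightarrow\ H_J(g_z,g_y)\le C\Lambda^3\kappa.
$$

*Proof.* If $\kappa>L$, take $\pi_1=1$, all other $\pi_y=0$, and $P_{z1}=1$. This works because $H_J\le2L$. Assume now that $\kappa\le L$, and put $\Delta=6\sqrt\kappa$.

**Step 1: counts.** For $F\subseteq J\times\mathcal V$, let

$$
N_F(x)=\#\{i:(i,x^i)\in F\},\qquad\mu_F(z)=\mathbb E_{g_z}N_F.
$$

The function $N_F$ has degree at most one. The Chernoff exponent $m\log(m/\mu)-m+\mu$ is at least $(\sqrt m-\sqrt\mu)^2$. Therefore

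$$
\mathbb P_{g_z}\Big(\big|\sqrt{N_F}-\sqrt{\mu_F(z)}\big|>\Delta/3\Big)\le2e^{-4\kappa}.\tag{6}
$$

For each ordered pair $(z,y)$ and each $0\le l\le\lceil\log_2L\rceil$, include in a family $\mathcal F$ the set

$$
F=\Big\{(i,v):\ g_z^i(v)>0,\ \ 2^{-l-1}<1-\sqrt{g_y^i(v)/g_z^i(v)}\le2^{-l}\Big\}.
$$

For this set, $\sqrt{\mu_F(y)}\le(1-2^{-l-1})\sqrt{\mu_F(z)}$. Its contribution to $H_J(g_z,g_y)$ is thus at most

$$
4^{-l}\mu_F(z)\le4\big(\sqrt{\mu_F(z)}-\sqrt{\mu_F(y)}\big)^2.
$$

The pairs $(i,v)$ lying in none of the sets for $(z,y)$ or $(y,z)$ contribute at most $2$. Hence

$$
H_J(g_z,g_y)\le2+C\Lambda\max_{F\in\mathcal F}\big(\sqrt{\mu_F(z)}-\sqrt{\mu_F(y)}\big)^2.\tag{7}
$$

Call $e=(F,\pm)$ a *test*. There are at most $2^R$ tests, for an integer $1\le R\le C\Lambda$.

**Step 2: a search tree.** Each internal node carries a nonempty set $Z$ of candidates, with $Z=[n]$ at the root. At this node, let $m_F$ be a median of $\sqrt{\mu_F(z)}$ over $z\in Z$. For $e=(F,\pm)$, define

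$$
D_e(z)=\pm\big(\sqrt{\mu_F(z)}-m_F\big),\qquad D_e(x)=\pm\big(\sqrt{N_F(x)}-m_F\big).
$$

We choose ordered blocks of tests $B_1,\dots,B_R$, where $B_R$ contains all tests. We require the following for an integer $s\le C\Lambda$, every $z\in Z$ and every $l$:

> (P) If $l=1$, or if no $e\in B_{l-1}$ has $D_e(z)>(l-1)\Delta$, then at most $s$ tests $e\in B_l$ have $D_e(z)>(l-1)\Delta$.

To see that such blocks exist, place each test in each $B_l$ independently with probability $2^{l-R}$. Fix $z$ and $l$, and let $m$ be the expected number of $e\in B_l$ with $D_e(z)>(l-1)\Delta$. By the exponential Markov inequality, this number exceeds $s$ with probability at most $e^{m/2}(2/3)^s$.

For $l\ge2$, the hypothesis of (P) is independent of $B_l$ and has probability at most $e^{-m/2}$. For $l=1$, we have $m\le2$. So (P) fails for $(z,l)$ with probability at most $3(2/3)^s$. A union bound over at most $nR$ pairs gives a valid choice.

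For each pair $(l,e)$ with $e\in B_l$, create a child carrying $\{z\in Z:D_e(z)>0\}$, provided this set is nonempty. Also create a *stop* edge to a leaf. Label that leaf by a $y\in Z$ minimizing $\max_eD_e(y)$.

Candidate sets at least halve at each step. The tree therefore has depth at most $C\Lambda$ and size at most $e^{C\Lambda^2}$.

**Step 3: random bits of low degree.** Given $x$, draw an independent bit $Y_{l,e}$ for each node and each of its pairs $(l,e)$. We require its success probability to be

- at most $e^{-4\kappa}$ if $D_e(x)\le(l-\frac23)\Delta$;
- at least $1-e^{-4\kappa}$ if $D_e(x)\ge(l-\frac13)\Delta$.

This probability can be taken to be a polynomial in $N_F(x)$ of degree at most $C\sqrt{L\kappa}$. Start with the piecewise linear function of $\sqrt{N_F}$ that equals $\frac18$ and $\frac78$ in the two regions. Extend it evenly to $[-\sqrt L,\sqrt L]$.

Jackson's theorem approximates a $K$-Lipschitz function on $[-a,a]$ within $CKa/m$ by a polynomial of degree $m$. It gives an even polynomial of degree at most $C\sqrt{L/\kappa}$ with error at most $\frac18$. This is a polynomial in $N_F$ with values in $[0,1]$. The majority of $O(\kappa)$ independent coins with that bias has the required success probability.

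Now let $x\sim g_z$. Call the outcome *good* if no deviation in (6) occurs and no bit takes its unlikely value in either region. A bad outcome has probability at most $e^{C\Lambda^2-4\kappa}$. On a good outcome, at every node,

$$
D_e(z)\le(l-1)\Delta\ \Rightarrow\ Y_{l,e}=0,\qquad D_e(z)>l\Delta\ \Rightarrow\ Y_{l,e}=1.\tag{8}
$$

Walk down the tree, reading each node's blocks in order. Follow the first bit equal to one, or the stop edge if there is none. On a good outcome, (8) has three consequences.

- The required child exists, and $z$ remains a candidate.
- At each visited node, the first block containing a one contains at most $s$ ones. This follows from (P).
- At the stopping node, $\max_eD_e(z)\le R\Delta$. The leaf label $y$ satisfies the same bound, so (7) gives $H_J(g_z,g_y)\le C\Lambda^3\kappa$.

**Step 4: representing the walk.** Let $\Psi(m)=\prod_{j=1}^s(1-m/j)$. It equals one at $0$ and vanishes at $1,\dots,s$. At a node, let $m_l$ count the ones in block $l$, and let $m_{l,e}$ count the ones in that block before $e$. Assign to the edge $(l,e)$ and to the stop edge the weights

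$$
Y_{l,e}\,\Psi(m_{l,e})\prod_{l'<l}\Psi(m_{l'})\qquad\text{and}\qquad\prod_{l\le R}\Psi(m_l).
$$

On a good outcome, at each visited node, the edge taken has weight one and all other edges have weight zero. This uses the second consequence above.

Let $Q_y$ be the sum, over leaves labeled $y$, of the product of the weights on the path to the leaf. On a good outcome, $Q_y$ is the indicator that the walk returns $y$.

Each $Q_y$ has degree at most $C\Lambda(Rs+1)\le C\Lambda^3$ in the bits. Since $|\Psi(m)|\le2^{Rs}$ for $0\le m\le2^R$, we always have $\sum_y|Q_y|\le e^{C\Lambda^4}$.

Define $\pi_y(x)=\mathbb E[Q_y\mid x]$. The bits are conditionally independent, so $\pi_y$ has degree at most $C\Lambda^3\sqrt{L\kappa}$. Put

$$
P_{zy}=\mathbb P_{g_z}(\text{good, and the walk returns }y)+\mathbf 1\{y=z\}\,\mathbb P_{g_z}(\text{bad}).
$$

This matrix is row-stochastic and has the required support. Finally,

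$$
\sum_y|\mathbb E_{g_z}\pi_y-P_{zy}|\le\big(e^{C\Lambda^4}+1\big)e^{C\Lambda^2-4\kappa}\le e^{-\kappa}.\qquad∎
$$

### A.4 Proof of part (a)

Let $\Lambda=\log(ML/\delta)$, so that $\Lambda\ge\max(2,\log(nL))$. Let $\alpha$ be the largest power of $\frac12$ not exceeding $c_1\Lambda^{-4}$, for a small absolute constant $c_1\le1$. Set

$$
t=4\Lambda\alpha^{-C_0},\qquad\kappa=t/\alpha.
$$

**Splitting the positions.** Place each position in $S$ independently with probability $\alpha$, and let $J=[L]\setminus S$. For a fixed pair of components, each position contributes at most $2$ to $H$. Hence $\mathbb Ee^{H_S/2}\le e^{\alpha H_{[L]}}$.

Except with probability $n^2e^{-3t}\le e^{-t}$, every pair therefore satisfies $H_S\le2\alpha H_{[L]}+6t$. Since $\alpha\le\frac14$, this implies

$$
H_S\le4\alpha H_J+12t.
$$

Fix such an $S$, and apply Lemma A.3 on $J$. Because $\alpha\kappa=t$, we obtain

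$$
P_{zy}>0\ \Longrightarrow\ H_S(g_z,g_y)\le\rho:=C\Lambda^3t,
$$

with $C$ independent of $c_1$. Put $d=\lceil2(24\rho+t)\rceil$. For small enough $c_1$,

$$
(d+1)\log(2L)\le C\Lambda^4t\le\kappa/2.
$$

The numbers $d$ and $\kappa$ are bounded by fixed powers of $\Lambda$. The hypothesis on $k$ thus ensures that $d+\deg\pi_y\le k$ for all $y$.

**Closeness on $S$.** Define

$$
\nu^{(y)}=\sum_za_zP_{zy}\,g_z^S,\qquad\tilde\nu^{(y)}=\sum_za_z\,(\mathbb E_{g_z}\pi_y)\,g_z^S.
$$

Under each $g_z$, the tokens on $S$ and on $J$ are independent. So for $A\subseteq S$ with $|A|\le d$, the marginal of $\tilde\nu^{(y)}$ at a point $v\in\mathcal V^A$ equals

$$
\sum_x\sigma(x)\,\pi_y(x^J)\,\mathbf 1\{x^A=v\}=0.
$$

Since $\|\nu^{(y)}-\tilde\nu^{(y)}\|\le e^{-\kappa}$, Lemma A.2 applies to $\nu^{(y)}$ with center $g_y^S$ and $\zeta=e^{-\kappa}$. We have $\sum_y\nu^{(y)}=\sigma^S$ and $\sum_{y,z}|a_z|P_{zy}=1$. Summing over $y$ gives

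$$
\|\sigma^S\|\le ne^{-\kappa/2}+e^{-t}\le2e^{-t}.
$$

**Closeness on all positions.** Including the exceptional sets $S$, we get $\mathbb E_S\|\sigma^S\|\le3e^{-t}$. By (2) and contraction, $\|T_u\sigma\|\le3e^{-t}$ for every center $c$ and all $u\in[0,\alpha]$. Hence $\Phi_c(u)\le e^{-t/4}$ on this interval. Lemma A.1 gives

$$
\|\sigma\|\le2M\exp(-t\alpha^{C_0}/4)=2Me^{-\Lambda}\le\delta.\qquad∎
$$

## Appendix B. Lower Bounds

In this appendix, tokens take the values $\pm1$.

### B.1 Proof of Theorem 3.2

**One block.** We use the classical alternating Chebyshev construction. For a block of $B$ positions, let $m=\lfloor c_2\sqrt B\rfloor$, with $c_2$ a small constant. Given $s\in\{0,1\}$, draw $j$ uniformly among the integers in $\{0,\dots,2m-1\}$ of parity $s$. Then draw the tokens independently with mean $\frac12\cos(\pi j/m)$. There are $m+1$ possible means, and each determines $s$.

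Given $j$, the probability of any assignment to fewer than $m$ tokens is a trigonometric polynomial of degree less than $m$ in $\pi j/m$. Averaging over $m$ equally spaced angles returns its constant term. These marginals therefore do not depend on $s$.

The whole block reveals $s$ with high probability. Round its empirical mean to the nearest possible mean. The angle is within $\varepsilon$ of a multiple of $\pi$ with probability $O(\varepsilon+1/m)$. Otherwise, every other possible mean is at distance $\Omega(\varepsilon/m)$, and Chebyshev's inequality bounds the rounding error probability by $O(c_2^2/\varepsilon^2)$. With suitable constants and large $B$, we recover $s$ with error probability at most $10^{-4}$.

If $M<L^{20}$, use one block with $B=L$. Take $s=0$ for $p^*$ and $s=1$ for $p_\theta$. Each mixture has at most $m+1\le M$ components, and $k<m$ when $c_0$ is small. This proves the theorem in that range.

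**Many blocks.** Otherwise, let

$$
D=2\Big\lfloor\frac{\log M}{2\log L}\Big\rfloor\ge20,\qquad B=\lfloor L/D\rfloor.
$$

Since $M\le2^L$, the block size $B$ is large when $L$ is. Use $D$ blocks, and fill any remaining positions with independent uniform bits.

A Hamming ball of radius $D/10$ has at most $2^{0.47D}$ points. By the Gilbert–Varshamov bound, there is a binary linear code of length $D$, dimension $D/2$ and distance greater than $D/10$. Let $\mathcal C$ be its dual. Any $\lfloor D/10\rfloor$ coordinates of a uniform element of $\mathcal C$ are jointly uniform.

For $p^*$, draw $(s_1,\dots,s_D)$ uniformly from $\mathcal C$. For $p_\theta$, draw it uniformly from $\{0,1\}^D$. Given these bits, generate the blocks independently as above. Both mixtures have at most $(m+1)^D\le M$ components.

For small $c_0$, we have $k\le mD/10$. A set of $k$ positions then contains $m$ or more positions from at most $D/10$ blocks. Its law depends only on the bits of those blocks, so the two mixtures have equal marginals of order $k$.

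Decode all $D$ bits. By Markov's inequality, under either mixture more than $D/100$ errors occur with probability at most $0.01$. Consider the event that the decoded vector is within distance $D/100$ of $\mathcal C$. Under $p^*$, it has probability at least $0.99$. A ball of radius $D/50$ has at most $2^{0.15D}$ points, so under $p_\theta$ its probability is at most $0.01+2^{-0.35D}\le0.02$. ∎

### B.2 Proof of Proposition 3.4

Let $p^*$ be the equal mixture of two i.i.d. sequences with means $\pm\beta$, where $\beta=100/\sqrt L$. Choose $c_0$ so that $\beta\sqrt k\le1/200$. Given a context set $A_i$, the teacher predicts the mean

$$
m_i=\beta\tanh\Big(\operatorname{artanh}(\beta)\sum_{j\in A_i}x^j\Big).
$$

Thus $|m_i|\le\beta$ and $|m_i|\le2\beta^2\big|\sum_{j\in A_i}x^j\big|$.

Condition on the rounds and context sets. Under the sampler, the variables $x^i-m_i$ are martingale differences in generation order, each with variance at most one. Hence $\mathbb E\big|\sum_{j\in A_i}x^j\big|\le\sqrt k+\beta k$, which gives $\mathbb E|m_i|\le0.02\beta$. The sequence average $\bar x$ satisfies

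$$
\mathbb E|\bar x|\le0.02\beta+L^{-1/2}=0.03\beta.
$$

The event $|\bar x|\ge\beta/2$ therefore has probability at most $0.06$ under the sampler. Under $p^*$, Chebyshev's inequality gives it probability at least $1-4/(\beta^2L)>0.99$. ∎

## Appendix C. Proof of Corollary 3.3

Let $m=\min\big(L,\lfloor k^2/\log^{C'}(Mk)\rfloor\big)$, with $C'$ a large constant. If $m<2$, the claimed bound exceeds one for suitable $C$.

Otherwise, the marginals of $p^*$ and $p_\theta$ on any $m$ positions are within total variation $1/k$. They are equal if $m\le k$, and Theorem 3.1(a) applies to them if $m>k$. If $m=L$, we are done because $\mathrm W\le\mathrm{TV}$.

For $m<L$, we use the minimum-distance estimate (Devroye & Lugosi, 2001). For two of the $n\le2M$ components, let $F_{zy}=\{(i,v):g_z^i(v)>g_y^i(v)\}$. Coupling the positions separately gives

$$
\mathrm W(g_z,g_y)\le\frac1L\sum_{(i,v)\in F_{zy}}\big(g_z^i(v)-g_y^i(v)\big).\tag{9}
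$$

Observe a sample from $g_z$ on a uniformly random set of $m$ positions, and put $\varepsilon=C\sqrt{\log(Mk)/m}$. Apply Hoeffding's inequality to the choice of positions and then to the tokens. Except with probability $1/k$, the observed frequencies of all these sets are within $\varepsilon$ of their means.

Let $\hat z$ be the component whose means are closest to the observed frequencies in maximum norm. By (9), $\mathbb E\,\mathrm W(g_z,g_{\hat z})\le2\varepsilon+1/k$. By convexity, each of $p^*$ and $p_\theta$ is within this distance of its own mixture $\mathbb E\,g_{\hat z}$.

The estimate $\hat z$ depends only on the observed positions and tokens, so its two laws are within total variation $1/k$. Therefore

$$
\mathrm W(p^*,p_\theta)\le4\varepsilon+\frac3k\le\frac{\log^C(Mk)}k.\qquad∎
$$
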